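\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\vn{\mathbin{\bar\otimes}}
\DeclareMathOperator{\Alg}{Alg}
\DeclareMathOperator{\Lat}{Lat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Tensor Product Kernels and the Reflexivity Problem for Subspace Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the tensor product of two reflexive subspace lattices need not be reflexive.
The counterexample is the tensor square of a Boolean lattice with three atoms, which is the smallest possible number.
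It comes from an explicit reproducing kernel whose Lagrange basis is hereditarily complete, while that of the product kernel is not.
In the opposite direction, we prove that the lattice tensor product formula holds for every pair of von Neumann algebras.
\end{abstract}

\section{Introduction}

A lattice $\cL$ of closed subspaces of a Hilbert space is {\em reflexive} if $\cL=\Lat\Alg\cL$, that is, if it can be recovered from the operators that leave it invariant.
The subject goes back to Halmos~\cite{Halmos} (in 1971), who proved that atomic Boolean subspace lattices are reflexive.
Commutative subspace lattices~\cite{Arveson} and projection lattices of von Neumann algebras are reflexive as well.

Tensor products entered the theory through attempts to extend Tomita's commutation theorem.
The formula $\Alg(\cL\otimes\cM)=\Alg\cL\vn\Alg\cM$ was proposed in~\cite{GHL} and disproved by Kraus~\cite{Kraus}.
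Hopenwasser~\cite{Hopenwasser} (in 1984) began the study of the dual {\em lattice tensor product formula}
\begin{equation}
\label{eq:ltpf}
   \Lat(\cA\vn\cB)=\Lat\cA\otimes\Lat\cB .
\end{equation}
He proved it for pairs of approximately finite-dimensional von Neumann algebras, and further cases are due to Harrison~\cite{Harrison} and to Shulman and Todorov~\cite{ST}.
Papapanayides and Todorov~\cite{PT} proved~\eqref{eq:ltpf} when $\cA$ is reflexive and $\cB=\Alg\cM$ for an atomic Boolean lattice $\cM$, provided that the rank one operators in $\cB$ span a weak$^*$ dense subspace of $\cB$.

Whenever~\eqref{eq:ltpf} holds, its right hand side is reflexive.
The basic question behind these results is therefore whether
\begin{equation}
\label{eq:problem}
   \cL\otimes\cM=\Lat\Alg(\cL\otimes\cM)
   \qquad\mbox{for all reflexive }\cL,\cM .
\end{equation}
Kraus's example concerns the size of $\Alg(\cL\otimes\cM)$ and does not decide~\eqref{eq:problem}.
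To the best of our knowledge, the question has remained open. Even for pairs of von Neumann algebras, the results known to us assume that one of the two is injective.

\medskip
We settle both the general question and the von Neumann case.
Theorem~\ref{thm:main} shows that~\eqref{eq:problem} fails for a lattice $\cL=\cM$ with eight elements.
Theorem~\ref{thm:vn} shows that~\eqref{eq:ltpf} holds for all von Neumann algebras.

\medskip
The starting point is the work of Iske and Ohlsen~\cite{IO} on sampling in reproducing kernel Hilbert spaces (RKHS).
They regard kernels and Lagrange functions as dual bases, and they obtain the dual bases of a product kernel by multiplying those of its factors.
Their kernel matrices are bounded and boundedly invertible.
We apply the same composition to an unbounded kernel matrix that is banded and has a banded inverse.
The dual bases of the product are then still explicit, but the product space contains new vectors, which are attached to the lines $k+l=m$ in $\Z^2$ and on which the operators of the lattice act by convolution.

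The use of banded biorthogonal systems as counterexamples is due to Larson and Wogen~\cite{LW}, who disproved rank one density in this way; see also~\cite{ALL,KLP}.
For hereditary completeness of reproducing kernels, see~\cite{BBB}.
The proof of Theorem~\ref{thm:vn} uses von Neumann's description of sums and products by lattice operations~\cite{vN}.

\medskip
Section~\ref{sec:basics} attaches lattices to an RKHS, and Section~\ref{sec:known} recalls two situations in which~\eqref{eq:problem} holds.
We construct our kernel in Section~\ref{sec:kernel} and analyse its tensor square in Section~\ref{sec:tensor}.
Von Neumann algebras are treated in Section~\ref{sec:vn}.

\section{Subspace Lattices and Reproducing Kernels}
\label{sec:basics}

All Hilbert spaces are complex. Subspaces are closed and are identified with their orthogonal projections, and $\vee$ denotes the closed linear span.

\begin{definition}
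A {\em subspace lattice} on $\cH$ is a family of subspaces that contains $0$ and $\cH$ and is closed under $\cap$, under $\vee$, and in the strong operator topology.
The {\em tensor product} $\cL\otimes\cM$ is the smallest subspace lattice containing $U\otimes V$ for all $U\in\cL$ and $V\in\cM$.
\end{definition}

A subspace lattice contains the join of any subfamily, as this is a strong limit of finite joins.
We write $\Alg\cL$ for the algebra of bounded operators that leave every member of $\cL$ invariant, and $\Lat\cA$ for the subspace lattice of all $\cA$-invariant subspaces.

\medskip
Now let $\cH$ be an RKHS of functions on a countable set $X$.
We always assume that its kernel $K$ is real and that $\cH$ contains the {\em Lagrange functions} $\delta_x$, which equal $1$ at $x$ and $0$ elsewhere.
They are biorthogonal to the kernels $K(\cdot,x)$.
For $E\subset X$ we put
$$
   \cH(E):=\overline{\rm span}\,\{\delta_x : x\in E\}.
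$$

\begin{definition}
The space $\cH$ is {\em synthetic} if, for every $E\subset X$, each $f\in\cH$ that vanishes outside $E$ belongs to $\cH(E)$.
\end{definition}

In other words, $(\delta_x)_{x\in X}$ is hereditarily complete, or a strong Markushevich basis.
For a partition $\pi$ of $X$ we let
$$
   \cL_\pi:=\{\cH(E) : E\mbox{ is a union of blocks of }\pi\}.
$$
The following is a special case of Halmos's theorem.

\begin{lemma}
\label{lem:reflexive}
If $\cH$ is synthetic, then $\cL_\pi$ is a reflexive subspace lattice.
It is an atomic Boolean lattice with one atom for each block of $\pi$.
\end{lemma}

\begin{proof}
Since $\cH(E)$ consists of all functions in $\cH$ vanishing outside $E$, the injective map $E\mapsto\cH(E)$ takes intersections to intersections. It clearly takes unions to joins.

If $x$ and $y$ lie in the same block, then the operator $f\mapsto f(x)\delta_y$ belongs to $\Alg\cL_\pi$.
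Let $N\in\Lat\Alg\cL_\pi$, and let $E$ be the set of points at which some $f\in N$ is nonzero.
Applying these operators, we find that $E$ is a union of blocks and that $\cH(E)\subset N$.
As $\cH$ is synthetic, $N=\cH(E)$.
Thus $\cL_\pi=\Lat\Alg\cL_\pi$, and in particular $\cL_\pi$ is strongly closed.
\end{proof}

Because $K$ is real, complex conjugation $Jf=\bar f$ is an antiunitary involution of $\cH$.
We call a subspace $N$ {\em real} if $JN=N$.
If $\cH'$ is a second such space, on a set $X'$, then $\cH\otimes\cH'$ is the RKHS on $X\times X'$ with the product kernel~\cite{Aronszajn}.
Its Lagrange functions are the products $\delta_x\otimes\delta_y$.

\begin{lemma}
\label{lem:real}
Let $\cH,\cH'$ be synthetic, and let $\pi,\pi'$ be partitions of $X,X'$.
Then every member of $\cL_\pi\otimes\cL_{\pi'}$ is real.
\end{lemma}

\begin{proof}
The generators are spanned by real functions.
Intersections and joins of real subspaces are real, and the condition $JPJ=P$ on projections passes to strong limits.
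\end{proof}

\section{Riesz Bases, Two Atoms, and Reflexivity}
\label{sec:known}

We first recall two positive results, which show what a counterexample has to avoid.

Following~\cite{IO}, call $X$ {\em determining} if the matrix $(K(x,y))_{x,y\in X}$ is bounded and bijective on $\ell_2(X)$.
In that case the Lagrange functions form a Riesz basis, and the sampling formula $f=\sum_x f(x)\delta_x$ shows that $\cH$ is synthetic.
A product of determining sets is determining for the product kernel~\cite[Section~5]{IO}.
For such sets Lemma~\ref{lem:reflexive} applies to $\cH\otimes\cH'$, and so $\cL_\pi\otimes\cL_{\pi'}=\cL_{\pi\times\pi'}$ is reflexive.

The second result follows from~\cite{PT} and the density theorem for two atoms (cf.~\cite{ALL}). We include a short proof.

\begin{lemma}
\label{lem:two}
Let $\cL$ be a reflexive lattice on $\cH$, and let $\cM=\{0,V_1,V_2,\cK\}$, where $V_1\cap V_2=0$ and $V_1\vee V_2=\cK$.
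Then $\cL\otimes\cM$ is reflexive.
\end{lemma}

\begin{proof}
Let $P_i$ be the projection onto $V_i$.
For every bounded operator $Y$ on $\cK$, the operator $B_i(Y):=P_iY(1-P_{3-i})$ lies in $\Alg\cM$.
Given $N\in\Lat\Alg(\cL\otimes\cM)$, let $N_i\subset N$ be the closed span of the sets $(1\otimes B_i(Y))N$ over all $Y$.
This subspace of $\cH\otimes V_i$ is invariant under $1\otimes Y'$ for every operator $Y'$ on $V_i$, so that $N_i=U_i\otimes V_i$.
It is also invariant under $\Alg\cL\otimes1$, whence $U_i\in\cL$.

The positive operator $Q=(P_1-P_2)^2$ commutes with $P_1$ and $P_2$.
It is injective, since $P_1\xi=P_2\xi$ forces $P_1\xi=P_2\xi=0$ and then $\xi=0$.
For $Y=(\varepsilon+Q)^{-1}$ we have $B_1(Y)+B_2(Y)=Q(\varepsilon+Q)^{-1}$, which tends strongly to $1$ as $\varepsilon\downarrow0$.
Hence $N=N_1\vee N_2\in\cL\otimes\cM$.
\end{proof}

\section{A Synthetic RKHS}
\label{sec:kernel}

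In this section and the next, we let
$$
   X=X_1\cup X_2\cup X_3,\qquad X_i=\{i\}\times\Z,\qquad w(k)=1+|k|.
$$
Note that $w(k\pm l)\le w(k)w(l)$.
For a function $f$ on $X$ we write $f_i(k)=f(i,k)$ and introduce the coordinates
\begin{equation}
\label{eq:coord}
   v_1(k)=f_1(k)+f_2(k)+f_3(k),\quad
   v_2(k)=f_2(k)+3f_3(k-1),\quad
   v_3(k)=f_3(k).
\end{equation}

\begin{definition}
Let $\cH$ be the space of all functions $f:X\to\C$ for which
$$
   \|f\|^2:=\sum_{k\in\Z}\Big(w(k)^4|v_1(k)|^2+w(k)^{-2}|v_2(k)|^2+w(k)^{-6}|v_3(k)|^2\Big)<\infty .
$$
\end{definition}

The triangular system~\eqref{eq:coord} is uniquely solvable for $f$, and each value of $f$ depends on finitely many coordinates.
Hence $\cH$ is an RKHS, and $v_1(k),v_2(k),v_3(k)$ are the coefficients of $f$ in the orthogonal basis
\begin{equation}
\label{eq:abc}
   a_k=\delta_{1,k},\qquad
   b_k=\delta_{2,k}-\delta_{1,k},\qquad
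   c_k=\delta_{3,k}-\delta_{1,k}-3(\delta_{2,k+1}-\delta_{1,k+1}),
\end{equation}
where
$$
   \|a_k\|=w(k)^2,\qquad \|b_k\|=w(k)^{-1},\qquad \|c_k\|=w(k)^{-3}.
$$
These functions are real, and so is the kernel. The Lagrange functions are
\begin{equation}
\label{eq:lagrange}
   \delta_{1,k}=a_k,\qquad
   \delta_{2,k}=a_k+b_k,\qquad
   \delta_{3,k}=a_k+3b_{k+1}+c_k .
\end{equation}

\begin{theorem}
\label{thm:synthetic}
The space $\cH$ is synthetic.
\end{theorem}

\begin{proof}
Let $f\in\cH$ and $E=\{x : f(x)\ne0\}$. We have to show that $f\in\cH(E)$.

For $n\in\Z$, let $P_n$ be the orthogonal projection onto the closed span of all $a_k,b_k,c_k$ with $k\le n$.
Let $C_nf$ be the function that equals $f$ at the points $(i,k)$ with $k\le n$ and vanishes elsewhere.
Computing its coordinates~\eqref{eq:coord}, we find
$$
   C_nf=P_nf+3f_3(n)\,b_{n+1}.
$$
Call $n$ {\em good} if both $(1,n+1)$ and $(2,n+1)$ lie in $E$.
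Put $g_n=P_nf$ if $n$ is good, and $g_n=C_nf$ otherwise.
In both cases $g_n$ vanishes outside $E$, equals $f$ for $k\le n$, and vanishes for $k>n+1$.
Thus every difference $g_n-g_{n'}$ has finite support in $E$ and belongs to $\cH(E)$.
Moreover,
$$
   \varepsilon_n:=\|g_n-P_nf\|=
   \begin{cases}
      0 & \mbox{if $n$ is good},\\
      3|f_3(n)|/w(n+1) & \mbox{otherwise}.
   \end{cases}
$$
We have $P_nf-P_{n'}f\to f$ as $n\to+\infty$ and $n'\to-\infty$.
It therefore suffices to prove that $\liminf\varepsilon_n=0$ at each of the two ends of $\Z$.

Suppose that $\varepsilon_n\ge\varepsilon>0$ for all $n$ sufficiently far out at one end.
Such $n$ are not good, and they satisfy
\begin{equation}
\label{eq:lower}
   3|f_3(n)|\ge\varepsilon\, w(n+1).
\end{equation}
Since $f\in\cH$, both $v_1(k)$ and $v_2(k)$ are $o(w(k))$ as $|k|\to\infty$.
If $f_2(n+1)=0$, then $3f_3(n)=v_2(n+1)$, which contradicts~\eqref{eq:lower} for large $|n|$.
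So eventually $f_1(n+1)=0$, and then
$$
   3f_3(n)-f_3(n+1)=v_2(n+1)-v_1(n+1)=o(w(n+1)).
$$
By~\eqref{eq:lower}, the ratio $f_3(n+1)/f_3(n)$ tends to $3$ at this end.
At $+\infty$ this makes $f_3$ grow exponentially, contradicting $w^{-3}f_3\in\ell_2$.
At $-\infty$ it makes $f_3$ tend to zero, contradicting~\eqref{eq:lower}.
\end{proof}

Together with Lemma~\ref{lem:reflexive}, this gives our lattice.

\begin{corollary}
\label{cor:L}
For the partition $\pi_0=\{X_1,X_2,X_3\}$, the lattice $\cL:=\cL_{\pi_0}$ is a reflexive Boolean subspace lattice with three atoms.
\qed
\end{corollary}

\section{Subspace Lattices for the Tensor Product RKHS}
\label{sec:tensor}

We now pass to $\cH\otimes\cH$, in which the products of the functions~\eqref{eq:abc} form an orthogonal basis. We let
$$
   A_{ij}:=\cH(X_i)\otimes\cH(X_j),\qquad D:=A_{11}\vee A_{22}\vee A_{33}.
$$
All these subspaces belong to $\cL\otimes\cL$. The letter $C$ denotes absolute constants.

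For $r\in\Z$ we define linear functionals $\alpha_r,\beta_r,\gamma_r$ by
$$
   \alpha_r(a_k\otimes a_l)=\beta_r(a_k\otimes b_l)=\gamma_r(b_k\otimes a_l)=1
   \qquad\mbox{for }k+l=r,
$$
where each functional is zero on all other basis vectors. We put $\lambda_r:=\beta_r-\gamma_r$.

\begin{lemma}
\label{lem:functionals}
These functionals are bounded on $\cH\otimes\cH$, with norms at most $Cw(r)$.
On $A_{ij}$ we have
\begin{equation}
\label{eq:table}
   \beta_r=\begin{cases}0&\mbox{if }j=1,\\ \alpha_r&\mbox{if }j=2,\\ 3\alpha_{r-1}&\mbox{if }j=3,\end{cases}
   \qquad\qquad
   \gamma_r=\begin{cases}0&\mbox{if }i=1,\\ \alpha_r&\mbox{if }i=2,\\ 3\alpha_{r-1}&\mbox{if }i=3.\end{cases}
\end{equation}
In particular, $\lambda_r$ vanishes on $D$.
\end{lemma}

\begin{proof}
By orthogonality, $\|\alpha_r\|^2=\sum_kw(k)^{-4}w(r-k)^{-4}\le C$ and
$$
   \|\beta_r\|^2=\|\gamma_r\|^2=\sum_{k\in\Z}w(k)^{-4}w(r-k)^2\le w(r)^2\sum_{k\in\Z}w(k)^{-2}.
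$$
The relations~\eqref{eq:table} hold on $\delta_{i,k}\otimes\delta_{j,l}$ by~\eqref{eq:lagrange}, and they extend to $A_{ij}$ by continuity.
\end{proof}

The vectors $a_n\otimes b_{m-n}$ are unbounded as $n\to\infty$. The next lemma shows that they nevertheless converge modulo $D$.

\begin{lemma}
\label{lem:F}
For $m\in\Z$ there are real functions $F_m^{(n)},F_m\in\cH\otimes\cH$, $n\ge1$, such that
\begin{itemize}
\item[(a)] $F_m^{(n)}-a_n\otimes b_{m-n}\in D$ for all $n$;
\item[(b)] $F_m^{(n)}\to F_m$ in norm, and $\|F_m\|\le Cw(m)^3$;
\item[(c)] $\lambda_r(F_m)=1$ for $r=m$, and $\lambda_r(F_m)=0$ for $r\ne m$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\equiv$ for equality modulo $D$, and let
$$
   W_{k,l}:=a_k\otimes c_l+c_k\otimes a_l+(3b_{k+1}+c_k)\otimes(3b_{l+1}+c_l).
$$
We have $a_k\otimes a_l\equiv0$ for all $k,l$.
Expanding the elements $\delta_{2,k+1}\otimes\delta_{2,l}$ and $\delta_{3,k}\otimes\delta_{3,l}$ of $D$ by~\eqref{eq:lagrange}, we get
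\begin{align*}
   a_{k+1}\otimes b_l+b_{k+1}\otimes a_l&\equiv-b_{k+1}\otimes b_l,\\
   a_k\otimes b_{l+1}+b_{k+1}\otimes a_l&\equiv-\tfrac13W_{k,l}.
\end{align*}
Subtraction gives
$$
   a_{k+1}\otimes b_l-a_k\otimes b_{l+1}\equiv R_{k,l}:=\tfrac13W_{k,l}-b_{k+1}\otimes b_l .
$$
Along the line $l=m-1-k$ the left hand sides telescope. Hence (a) holds for
$$
   F_m^{(n)}:=a_0\otimes b_m+\sum_{k=0}^{n-1}R_{k,m-1-k}.
$$

Since $R_{k,l}\in{\rm span}\{a_k,b_{k+1},c_k\}\otimes\cH$, the terms of the sum over $k$ are pairwise orthogonal.
For $l=m-1-k$, both $w(l)/w(k)$ and $w(k)/w(l)$ are at most $2w(m)$. Therefore
$$
   \|R_{k,l}\|\le C\left(\frac{w(k)^2}{w(l)^3}+\frac{w(l)^2}{w(k)^3}+\frac1{w(k)}\right)\le C\,\frac{w(m)^3}{w(k)}.
$$
This is square summable in $k$, which proves (b).
Finally, $R_{k,l}$ contains no basis vector of type $a\otimes b$ or $b\otimes a$.
Thus $\lambda_r(F_m)=\lambda_r(a_0\otimes b_m)$, which is (c).
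\end{proof}

\begin{corollary}
\label{cor:strong}
The space $\cH\otimes\cH$ is not synthetic.
Hence the tensor square of a strong Markushevich basis of a Hilbert space need not be strong.
\end{corollary}

\begin{proof}
Let $\Delta=\bigcup_{i}X_i\times X_i$, so that $D=(\cH\otimes\cH)(\Delta)$.
The functions $a_n\otimes b_{-n}$ tend to zero pointwise.
By (a) and (b), $F_0$ vanishes outside $\Delta$.
But $\lambda_0(F_0)=1$, so $F_0\notin D$.
\end{proof}

This alone does not rule out reflexivity. For that we need to know how the operators of the lattice act on the vectors $F_m$.

\begin{lemma}
\label{lem:toeplitz}
For every $T\in\Alg(\cL\otimes\cL)$ we have
$$
   \lambda_{r+1}(TF_{m+1})=\lambda_r(TF_m)\qquad\mbox{for all }r,m\in\Z .
$$
\end{lemma}

\begin{proof}
The operator $T$ leaves $D$ and every $A_{ij}$ invariant. We put
$$
   t^i_r(k,l):=\alpha_r\big(T(\delta_{i,k}\otimes\delta_{2,l})\big)\qquad\mbox{for }i=1,2,3.
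$$
We expand $a_k,b_k,c_k$ into Lagrange functions by~\eqref{eq:abc} and apply~\eqref{eq:table} to each term $T(\delta_{i,k}\otimes\delta_{j,l})\in A_{ij}$. This gives
\begin{align}
   \lambda_r\big(T(a_k\otimes b_l)\big)&=t^1_r(k,l),\label{eq:t0}\\
   \beta_r\big(T(b_k\otimes b_l)\big)&=(t^2_r-t^1_r)(k,l),\label{eq:t1}\\
   \beta_r\big(T(c_k\otimes\delta_{2,l})\big)&=(t^3_r-t^1_r)(k,l)-3\,(t^2_r-t^1_r)(k+1,l),\label{eq:t2}\\
   \gamma_{r+1}\big(T(c_k\otimes\delta_{2,l})\big)&=3\,t^3_r(k,l)-3\,t^2_{r+1}(k+1,l).\label{eq:t3}
\end{align}
Now let $k\to+\infty$ with $k+l=m$ fixed.
By~\eqref{eq:t0} and Lemma~\ref{lem:F}, and since $\lambda_r\circ T$ vanishes on $D$, we have
$$
   t^1_r(k,l)=\lambda_r(TF_m^{(k)})\longrightarrow\lambda_r(TF_m).
$$
The left hand sides of~\eqref{eq:t1}--\eqref{eq:t3} tend to zero, because
$$
   \|b_k\otimes b_l\|=\frac1{w(k)w(l)}\longrightarrow0
   \qquad\mbox{and}\qquad
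   \|c_k\otimes\delta_{2,l}\|\le\frac{2w(l)^2}{w(k)^3}\longrightarrow0 .
$$
By~\eqref{eq:t1}, $t^2_r(k,l)\to\lambda_r(TF_m)$ for all $r$ and $m$.
The points $(k+1,l)$ lie on the line with sum $m+1$, so~\eqref{eq:t2} now yields $t^3_r(k,l)\to\lambda_r(TF_m)$.
Passing to the limit in~\eqref{eq:t3} proves the claim.
\end{proof}

Convolution preserves the upper half of the frequency circle, whereas complex conjugation does not. This leads to our main result.

\begin{theorem}
\label{thm:main}
For the reflexive Boolean lattice $\cL$ with three atoms from Corollary~\ref{cor:L}, the tensor product $\cL\otimes\cL$ is not reflexive.
More generally, if the partitions $\pi,\pi'$ refine $\pi_0$, then $\cL_\pi$ and $\cL_{\pi'}$ are reflexive, but $\cL_\pi\otimes\cL_{\pi'}$ is not.
\end{theorem}

\begin{proof}
Choose a smooth $2\pi$-periodic function $\varphi(\theta)=\sum_m\varphi_me^{im\theta}$, not identically zero, that vanishes on $[-\pi,0]$.
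Its coefficients decay faster than any power of $w(m)$.
By Lemmas~\ref{lem:functionals} and~\ref{lem:F}, the series
$$
   F:=\sum_{m\in\Z}\varphi_mF_m
   \qquad\mbox{and}\qquad
   \lambda:=\sum_{r\in\Z}\varphi_r\lambda_r
$$
converge absolutely in norm.
For $T\in\Alg(\cL\otimes\cL)$, Lemma~\ref{lem:toeplitz} gives $\lambda_r(TF_m)=\lambda_{r-m}(TF_0)$.
Rearranging the absolutely convergent double series, we obtain
$$
   \lambda(TF)=\sum_{s\in\Z}\lambda_s(TF_0)\sum_{m\in\Z}\varphi_{m+s}\varphi_m=0,
$$
since the inner sum is the $s$-th Fourier coefficient of $\varphi(\theta)\varphi(-\theta)\equiv0$.
On the other hand, the functions $F_m$ are real, so that Lemma~\ref{lem:F}(c) gives
$$
   \lambda(\bar F)=\sum_{m\in\Z}|\varphi_m|^2>0 .
$$

Let $N$ be the closure of $\{TF : T\in\Alg(\cL\otimes\cL)\}$.
Then $N$ contains $F$ but not $\bar F$, so $N$ is not real.
By Lemma~\ref{lem:real}, $N\notin\cL_\pi\otimes\cL_{\pi'}$.
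However, $N$ is invariant under $\Alg(\cL\otimes\cL)$, and hence under its subalgebra $\Alg(\cL_\pi\otimes\cL_{\pi'})$.
Thus $\cL_\pi\otimes\cL_{\pi'}$ is not reflexive.
Its factors are reflexive by Theorem~\ref{thm:synthetic} and Lemma~\ref{lem:reflexive}.
\end{proof}

The theorem remains true if the tensor product is defined without strong closure, since this only makes the lattice smaller and does not change its algebra.
It also shows that the density hypothesis in~\cite{PT} cannot be dropped, even for finite lattices.
The partition $\pi_0$ has refinements with any number of blocks from $3$ to $\infty$, so Lemma~\ref{lem:two} gives the exact threshold.

\begin{corollary}
Let $p,q\in\{1,2,\ldots,\infty\}$.
All tensor products of an atomic Boolean subspace lattice with $p$ atoms and one with $q$ atoms are reflexive if and only if $\min(p,q)\le2$.
\qed
\end{corollary}

\section{Tensor Products of Projection Lattices}
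\label{sec:vn}

We finally show that no such example exists among the projection lattices $\cP(\cA)$ of von Neumann algebras $\cA$.
We use three standard facts, all of which can be found in~\cite{Takesaki}.
\begin{itemize}
\item[(i)] By the type decomposition and the halving of projections, a von Neumann algebra is a direct sum of algebras that are either abelian or spatially isomorphic to $M_n(\C)\otimes\cA_0$ with $2\le n<\infty$.
\item[(ii)] By Kaplansky's theorem, the unit ball of a strongly dense $*$-subalgebra is strong-$*$ dense in the unit ball, and likewise for the self-adjoint parts.
\item[(iii)] By Tomita's theorem, $(\cA\vn\cB)'=\cA'\vn\cB'$.
\end{itemize}

\begin{theorem}
\label{thm:vn}
For all von Neumann algebras $\cA$ and $\cB$ we have
$$
   \cP(\cA)\otimes\cP(\cB)=\cP(\cA\vn\cB).
$$
In particular, this lattice is reflexive, and~\eqref{eq:ltpf} holds for all von Neumann algebras.
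\end{theorem}

\begin{proof}
Since $\Lat\cA=\cP(\cA')$, the last assertions follow from the first and~(iii).
Let $\cG=\cP(\cA)\otimes\cP(\cB)$. Clearly $\cG\subset\cP(\cA\vn\cB)$.
Every projection of $\cA\vn\cB$ is the join of its parts in the tensor products of the summands in~(i).
So we may assume that $\cA$ and $\cB$ are such summands.

\medskip
{\em Step 1: one algebra, say $\cA$, is abelian.}
The algebras $\cA_0\otimes\cB$, for finite-dimensional unital $*$-subalgebras $\cA_0\subset\cA$, form a directed family with strongly dense union.
Their projections are orthogonal sums $\sum_ip_i\otimes q_i$ and lie in $\cG$.
By~(ii), any $p\in\cP(\cA\vn\cB)$ is a strong limit of self-adjoint contractions $x_\nu$ from this union.
The indicator function $\chi$ of $(\frac12,1]$ satisfies $|\chi(t)-t|\le2|t^2-t|$ on $[-1,1]$, and $x_\nu^2-x_\nu\to0$ strongly.
Hence $\chi(x_\nu)\to p$ strongly, and $p\in\cG$.

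\medskip
{\em Step 2: graphs.}
In the remaining case, $\cA=M_n(\C)\otimes\cA_0$ and $\cB=M_{n'}(\C)\otimes\cB_0$ with $n,n'\ge2$.
Let $\cR=\cA_0\vn\cB_0$ act on $\cK$, and let $I=\{1,\ldots,n\}\times\{1,\ldots,n'\}$.
Then $\cA\vn\cB$ is the algebra of $I\times I$ matrices over $\cR$, acting on $\cK^I$.
Write $\xi_{[s]}$ for the vector with entry $\xi$ at $s$ and zeros elsewhere, and put
$$
   E_s=\{\xi_{[s]} : \xi\in\cK\},\qquad
   G_{st}(x)=\{\xi_{[s]}-(x\xi)_{[t]} : \xi\in\cK\}
$$
for $s\ne t$ and $x\in\cR$. We have $E_s\in\cG$, and we claim that every $G_{st}(x)$ lies in $\cG$.

For distinct $s,t,u\in I$ we have von Neumann's identities
\begin{align}
   G_{su}(yx)&=\big(G_{st}(x)\vee G_{tu}(y)\big)\cap(E_s\vee E_u),\label{eq:mult}\\
   G_{st}(x+y)&=\big(W\vee G_{ut}(y)\big)\cap(E_s\vee E_t),\label{eq:add}
\end{align}
where $W=(G_{st}(x)\vee E_u)\cap(G_{su}(1)\vee E_t)$.
Indeed, in the coordinates $(s,t,u)$ we have $W=\{(\xi,-x\xi,-\xi)\}$, and the algebraic sums $G_{st}(x)+G_{tu}(y)$ and $W+G_{ut}(y)$ are
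$$
   \{(\xi,\ \eta-x\xi,\ -y\eta)\}
   \qquad\mbox{and}\qquad
   \{(\xi,\ -x\xi-y\eta,\ \eta-\xi)\}.
$$
Each is the graph of a bounded operator over two of the coordinates and is therefore closed. Both identities follow.

Let $\cR_{st}=\{x\in\cR : G_{st}(x)\in\cG\}$.
If $s$ and $t$ differ only in the first index, then $\cR_{st}\supset\cA_0\otimes1$, because the corresponding graphs are elementary tensors of projections.
If they differ only in the second index, then $\cR_{st}\supset1\otimes\cB_0$.
By~\eqref{eq:mult}, we get $1\in\cR_{st}$ for all $s\ne t$.
Taking $x=1$ or $y=1$ in~\eqref{eq:mult} then shows that all the sets $\cR_{st}$ coincide.
By~\eqref{eq:mult} and~\eqref{eq:add}, this common set contains the algebraic tensor product of $\cA_0$ and $\cB_0$.

The nonzero entries of the projection onto $G_{st}(x)$ are among $h$, $-xh$, $-hx^*$ and $xhx^*$, where $h=(1+x^*x)^{-1}$.
They are strongly continuous in $x$ for the strong-$*$ topology on bounded sets.
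The claim now follows from~(ii).

\medskip
{\em Step 3: arbitrary projections.}
Let $e_s$ be the projection onto $E_s$.
Every projection of $\cA\vn\cB$ below $e_s$ lies in $\cG$, since its range is $E_s\cap G_{st}(1-q)$ for some $q\in\cP(\cR)$.

Let $0\ne p\in\cP(\cA\vn\cB)$.
Choose $s$ with $pe_sp\ne0$, and then $\varepsilon>0$ such that the spectral projection $p_0\le p$ of $pe_sp$ for $[\varepsilon,1]$ is nonzero.
Let $U$ be the range of $p_0$.
On $U$ we have $p_0e_sp_0\ge\varepsilon$, so $e_sU$ is closed.
It is the range of a projection of $\cA\vn\cB$ below $e_s$, whence $e_sU\in\cG$.
With the inverse taken on $U$, the operator
$$
   y=(1-e_s)\,p_0\,(p_0e_sp_0)^{-1}p_0\,e_s\in\cA\vn\cB
$$
satisfies $ye_s\xi=(1-e_s)\xi$ for $\xi\in U$.
Thus $U$ is the graph of $y$ over $e_sU$. In terms of the matrix entries $y_{ts}\in\cR$, this reads
$$
   U=\Big(e_sU\vee\bigvee_{t\ne s}E_t\Big)\cap\bigcap_{t\ne s}\Big(G_{st}(-y_{ts})\vee\bigvee_{u\ne s,t}E_u\Big)\in\cG .
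$$
So every nonzero projection of $\cA\vn\cB$ dominates a nonzero member of $\cG$.
Let $p'\in\cG$ be the join of all members of $\cG$ below $p$.
Then $p-p'$ dominates no nonzero member of $\cG$, and hence $p=p'\in\cG$.
\end{proof}

\section{Conclusion and Future Work}

Multiplying the dual bases of two kernels preserves the Riesz basis property, but it can destroy hereditary completeness.
We have used this to show that reflexivity of subspace lattices does not pass to tensor products, with failure beginning at exactly three atoms in the Boolean case.
For von Neumann algebras, the lattice tensor product formula holds without restriction.

Two questions are left open.
We do not know whether every atomic Boolean lattice without weak$^*$ rank one density has a non-reflexive tensor product with some reflexive lattice.
Nor do we know whether Corollary~\ref{cor:strong} can be realised by sampling sets for a classical kernel, such as that of the Paley--Wiener space.

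\end{document}
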